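# From Norm Bounds to Sample Size: The Minimax Rate of Diffusion Models with Residual Score Networks of Any Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples a diffusion model needs when its score network is a residual network constrained only through the spectral norms of its weights. Suppose the sum over layers of the squared norms is bounded, while width and depth are arbitrary. For data of norm about $\sqrt d$ in $\mathbb R^d$, we show that denoising score matching on $S$ samples, followed by a discrete sampler, has statistical error $(d^3/S)^{1/4}$ in total variation, up to logarithms. The remaining error terms are due to truncation, discretization, approximation and optimization. We prove a matching lower bound for all estimators in the range $d^3\le S\le e^{cd}$. Thus the sample complexity is $d^3/\varepsilon^4$ up to logarithms, and score matching attains it. The main tool is a compression theorem: every such network is uniformly within relative error $\eta$ of one with $\widetilde O(d/\eta^2)$ neurons in total. We also show that statistical-query algorithms cannot close the optimization gap on this class in polynomial time.

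## 1. Introduction

A diffusion model [1, 2] turns a training set into a generator in two stages.

- **Training.** Noise is added to the data at a grid of levels, and a network is fitted to the score of the noisy data by least squares.
- **Sampling.** The network is inserted into a discretized reverse-time equation, which is run from Gaussian noise.

Huang, Jiang and Wu [3] followed the error through both stages for residual networks whose weight matrices are bounded in spectral norm. For $L$ layers of width $n$ and data in a ball of radius $R$ in $\mathbb R^d$, the statistical term of their total variation bound is at least of order $(R^4Lnd/S)^{1/4}$. They attribute the exponent $1/4$ to the passage from relative entropy to total variation, and they leave the optimization gap as an open problem.

This raises three questions. First, the bound becomes empty as the network grows, even if its norms stay fixed. Does a larger network really need more data? Second, no lower bound accompanies it. Is the exponent $1/4$ a property of the problem, and what is the correct power of the dimension? Third, can the optimization gap be made small efficiently?

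We answer these questions for the Ornstein–Uhlenbeck forward process. Call the sum over layers of the squared spectral norms the *budget* of a network. Our contributions are the following.

- A residual network of bounded budget, of any width and depth, can be compressed to $\widetilde O(d/\eta^2)$ neurons with uniform relative error $\eta$. The whole class has metric entropy $\widetilde O(d^2/\eta^2)$ (Theorem 4.1).
- Denoising score matching over this class satisfies an end-to-end bound with statistical term $\widetilde O((R^2d^2/S)^{1/4})$. Neither width nor depth appears. No early stopping or Lipschitz condition on the true score is needed (Theorem 4.2).
- For $R\asymp\sqrt d$, no estimator improves on this term by more than logarithms, already for networks with one layer (Theorem 4.3). Both exponents in the sample complexity $d^3/\varepsilon^4$ are therefore sharp.
- Every statistical-query algorithm for this class needs $\exp(d^{\Omega(1)})$ queries or accuracy $\exp(-d^{\Omega(1)})$. This covers gradient descent with inexact gradients (Theorem 4.5).

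Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The Appendix states the standard tools that we cite.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The standard Gaussian law on $\mathbb R^d$ is $\gamma$, and $\|\cdot\|_q$ is the norm of $L^q(\gamma)$ for $q<\infty$. Covering numbers are denoted by $\mathcal N$. The letters $c,C$ denote positive absolute constants, and $C_\beta$ denotes a number at most $Ce^{C\beta}$. Their values may change from line to line.

## 2. Related Works

### 2.1. Score learning and generalization

Minimax rates for diffusion models are known over classical smoothness classes [4], where the exponent deteriorates with the dimension. Bounds in terms of the size or complexity of a given network class appear in [3, 5, 6]. Cole and Lu [7] obtain an exponent free of the dimension under a Barron-type condition on the density, and Liu, Yang and Zhu [8] give finite-sample rates for shallow networks. We know of no earlier result for deep score networks of unrestricted size with matching upper and lower bounds in both dimension and accuracy.

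Our upper bound uses three known ideas: the Girsanov comparison of [9], the martingale structure of the score matching noise, exploited by Kumar, Nagaraj and Sarkar [10], and the stopping argument for total variation of Kabanov, Liptser and Shiryaev [11].

### 2.2. Norm-based capacity and sparsification

The spectral bounds of Bartlett, Foster and Telgarsky [12] retain a dependence on depth. Size-independent bounds are known under Frobenius or Schatten norms [13] and under path norms [14, 15]. Spectral norms control those quantities only at the price of a dimension factor that compounds across layers.

Sampling neurons at random goes back to Maurey and Barron [16]. Chizat [17] uses the fact that such sampling errors average over the depth of a residual network. Our sampling probabilities follow spectral sparsification [18], and our chaining argument follows Rudelson and Vershynin [19]. To obtain a uniform bound through all layers, we treat the whole trajectory of hidden states as one vector in a Euclidean ball.

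### 2.3. Statistical and computational lower bounds

Klusowski and Barron [20] used packings by sinusoidal ridge functions for regression lower bounds. We use them as density perturbations, with directions spread out enough to respect a spectral constraint. Theorem 4.5 adapts the correlation method of [21] and the hidden-direction constructions of [22]. Cryptographic hardness of score estimation is due to Song [23], and Montanari and Vu [24] study the consequences of computational gaps for sampling. The point of our version is that hardness holds inside the class of budget one.

## 3. Score-based diffusion models

### 3.1. The forward process and its reversal

Let $p$ be the data law and $T\ge1$. The forward process is
$$dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad X_0\sim p .$$
Thus $X_t=e^{-t}X_0+\sigma_tZ_t$, where $\sigma_t^2=1-e^{-2t}$ and $Z_t\sim\gamma$ is independent of $X_0$. Let $p_t$ be the density of $X_t$ and $s_t^*=\nabla\ln p_t$. Since $s_t^*(X_t)=-\mathbb E[Z_t\mid X_t]/\sigma_t$,
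$$\mathbb E|s_t^*(X_t)|^2\le d/\sigma_t^2 .\tag{1}$$
The reversed process $\bar X_\tau=X_{T-\tau}$ satisfies
$$d\bar X_\tau=\big(\bar X_\tau+2s^*_{T-\tau}(\bar X_\tau)\big)d\tau+\sqrt2\,d\bar B_\tau,\tag{2}$$
where $\bar B$ is a Brownian motion in the filtration of $\bar X$. This holds on $[0,T)$ by [25], and extends to $T$ because (1) makes the drift integrable.

### 3.2. The training problem and the sampler

Let $h=T/N\le1$, $t_k=kh$ and $\lambda=(1-e^{-2h})/2\le h$. Given independent samples $x_1,\dots,x_S$ from $p$, the denoising score matching loss of a network $s_\Theta$ is
$$\ell_{N,S}(\Theta)=\frac{\lambda}{S}\sum_{i=1}^S\sum_{k=1}^N\mathbb E_{Z\sim\gamma}\Big|s_\Theta\big(t_k,e^{-t_k}x_i+\sigma_{t_k}Z\big)+\frac{Z}{\sigma_{t_k}}\Big|^2 .\tag{3}$$
The sampler draws $\check X_N\sim\gamma$ and iterates the DDPM-type update
$$\check X_{k-1}=e^h\big(\check X_k+2\lambda\,s_\Theta(t_k,\check X_k)\big)+\sqrt{e^{2h}-1}\;G_k,\tag{4}$$
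with independent $G_k\sim\gamma$. The law of $\check X_0$ is denoted by $\check p_\Theta$.

For a nonempty set $\Omega$ of networks, the *approximation error* and the *optimization gap* are
$$\alpha(p,\Omega)=\inf_{\Theta\in\Omega}\int_0^T\mathbb E|s_\Theta(t,X_t)-s_t^*(X_t)|^2dt,\qquad \mathrm{gap}(\Theta)=\ell_{N,S}(\Theta)-\inf_\Omega\ell_{N,S}.$$

## 4. Main results: The sample complexity of norm-bounded residual score networks

### 4.1. Assumptions and a compression theorem

**Network parameterization.** Let $\mathbf e:[0,T]\to\mathbb R^{n_e}$ be a fixed time embedding. As in [3], the hidden states are
$$z^0=x,\qquad z^l=z^{l-1}+W^l\psi\big(V^lz^{l-1}+U^l\mathbf e(t)\big),\quad 1\le l\le L,$$
with $\psi$ applied coordinatewise. We set $s_\Theta(t,x)=-z^L$, so that zero weights give the Gaussian score. Write $A^l=[V^l\;\,U^l]$ and
$$b_l=\max\{\|W^l\|^2,\|A^l\|^2\},\qquad \Omega_\beta=\Big\{\Theta:\ \sum_{l}b_l\le\beta\Big\}.$$
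The number $\sum_l b_l$ is the budget. **The set $\Omega_\beta$ contains networks of all depths and all widths.** A *neuron* is a column of some $W^l$ together with the corresponding row of $A^l$.

The parameter set of [3], with norm bound $B_\Theta$, lies in $\Omega_\beta$ for $\beta=2LB_\Theta^2$. That paper takes $+z^L$ as the output. The sign does not affect our upper bounds, and for ReLU one extra layer of budget $4$ reverses it.

**Assumptions.**

- (A1) $R\ge\sqrt d$ and $\mathbb E\exp(|X_0|^2/R^2)\le2$.
- (A2) $n_e\le d$, $|\mathbf e(t)|\le R$, and $\mathbf e$ is $R$-Lipschitz.
- (A3) $\psi$ is $1$-Lipschitz, and $|\psi(u)-\psi_0(u)|\le u^2$ for some positively homogeneous function $\psi_0$.

Assumption (A1) covers bounded data. Assumption (A3) covers ReLU, leaky ReLU, ELU and $\tanh$.

Put $y=(x,\mathbf e)$, $y^l=(z^l,\mathbf e)$ and $\Phi_\Theta(y)=z^L$. The branch $y\mapsto W^l\psi(A^ly)$ is $b_l$-Lipschitz and vanishes at $0$. Hence, for $\Theta\in\Omega_\beta$,
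$$y\mapsto y^l\ \text{ is } e^\beta\text{-Lipschitz},\qquad |y^l|\le e^\beta|y| .\tag{5}$$

In a *rescaled network*, each neuron may use the activation $\psi_\varsigma(u)=\psi(\varsigma u)/\varsigma$ with its own scale $\varsigma\in(0,1]$. Property (5) still holds. For ReLU, a rescaled network is an ordinary network.

**Theorem 4.1 (Compression).** *Assume (A3) and $n_e\le d$. Let $r\ge1$ and $\eta\in(0,1]$.*

*(i) For every $\Theta\in\Omega_\beta$ there is a rescaled network $\tilde\Theta$ with budget at most $24\beta+4$, at most $C_\beta/\eta$ layers, and at most $C_\beta\,d\,\eta^{-2}\ln^3(ed/\eta)$ neurons in total, such that*
$$\sup_{|y|\le r}|\Phi_\Theta(y)-\Phi_{\tilde\Theta}(y)|\le\eta r .$$

*(ii) In the uniform norm on $\{|y|\le r\}$,*
$$\ln\mathcal N\big(\{\Phi_\Theta:\Theta\in\Omega_\beta\},\,\eta r\big)\le C_\beta\,d^2\eta^{-2}\ln^4(edr/\eta).$$

### 4.2. End-to-end error: The upper bound

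**Theorem 4.2 (Generation error).** *Assume (A1)–(A3), and let $\Omega\subseteq\Omega_\beta$. Every measurable estimator $\hat\Theta$ with values in $\Omega$ satisfies*
$$
\begin{aligned}
\mathbb E\,\mathrm{TV}(\check p_{\hat\Theta},p)\le{}&\underbrace{Re^{-T}}_{\text{truncation}}+\underbrace{C_\beta R\sqrt{Th}}_{\text{discretization}}+\underbrace{C_\beta\Big(\frac{TR^2d^2}{S}\Big)^{1/4}\ln^2(eSRT)}_{\text{generalization}}\\
&+\underbrace{5\sqrt{\alpha(p,\Omega)}}_{\text{approximation}}+\underbrace{3\sqrt{\mathbb E\,\mathrm{gap}(\hat\Theta)}}_{\text{optimization}} .
\end{aligned}
$$

**Remark 4.1 (Comparison with prior work).** Apart from removing width and depth, Theorem 4.2 differs from the bound of [3] in two ways. That bound contains the square root of the optimal denoising loss, which does not vanish even for the exact score. Here it is replaced by the approximation error. That bound also assumes that the conditional score is Lipschitz uniformly down to $t=0$, whereas for the Ornstein–Uhlenbeck process its Lipschitz constant is $\sigma_t^{-2}$. No such assumption is made here.

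### 4.3. Optimality: The lower bound

In the rest of this section,
$$\psi=\mathrm{ReLU},\qquad \mathbf e(t)=\sqrt d\,(1,e^{-t}),\qquad R=2\sqrt d .$$
Let $\Omega^\circ$ be the set of networks with one layer and budget at most $1$. Let $\mathcal P_S(\Omega)$ be the set of laws that satisfy (A1) and $\alpha(p,\Omega)\le d^3/S$. On this set the approximation term of Theorem 4.2 has the order of the *square* of $(d^3/S)^{1/4}$, so it does not account for the next result.

**Theorem 4.3 (Minimax lower bound).** *Let $d\ge C$, $d^3\le S\le e^{cd}$ and $1\le T\le S$. Every estimator $\hat p$ based on $S$ samples satisfies*
$$\sup_{p\in\mathcal P_S(\Omega^\circ)}\mathbb E\,\mathrm{TV}(\hat p,p)\ge\frac{c}{\ln^7S}\Big(\frac{d^3}{S}\Big)^{1/4}.$$

Since $\Omega^\circ\subseteq\Omega_\beta$ for $\beta\ge1$, Theorems 4.2 and 4.3 give the minimax rate.

**Corollary 4.4.** *Let $\beta\ge1$, $d\ge C$, $d^3\le S\le e^{cd}$ and $T=\ln S$. Then*
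$$\frac{c}{\ln^7S}\Big(\frac{d^3}{S}\Big)^{1/4}\le\inf_{\hat p}\sup_{p\in\mathcal P_S(\Omega_\beta)}\mathbb E\,\mathrm{TV}(\hat p,p)\le C_\beta\Big(\frac{d^3}{S}\Big)^{1/4}\ln^3S .$$
*The upper bound is attained by the sampler (4) with $N\ge T^2\sqrt{S/d}$ steps and any $\hat\Theta\in\Omega_\beta$ whose optimization gap is at most $(d^3/S)^{1/2}$.*

**Remark 4.2.** The rate reflects a balance between two squared errors. By Theorem 4.1, keeping $m$ neurons costs about $d^2/m$. Estimating their weights costs about $md/S$. The two agree at $m=\sqrt{Sd}$, which is also the number of directions in our hard instance.

### 4.4. The optimization error

A *statistical-query algorithm* with tolerance $\delta$ accesses $p$ only by adaptively submitting functions $\phi:\mathbb R^d\to[-1,1]$. Each answer is within $\delta$ of $\mathbb E_p\phi$.

**Theorem 4.5 (Computational lower bound).** *Let $\mathsf q=\exp(d^{1/30}/20)$, with $d$ large. Consider any statistical-query algorithm with tolerance $1/\mathsf q$ that makes at most $\mathsf q$ queries and outputs a law $\hat p$. There are a law $p$ satisfying (A1) and $\alpha(p,\Omega^\circ)\le T/\mathsf q$, and valid answers to the queries, for which $\mathbb E\,\mathrm{TV}(\hat p,p)\ge1-o(1)$ as $d\to\infty$.*

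**Remark 4.3.** Gradient descent on the population loss, with polynomially many parameters and steps and with bounded gradients known to inverse polynomial accuracy, is such an algorithm. Suppose that $Re^{-T}$, $R^2Th$ and $T/\mathsf q$ tend to zero. By Lemmas 5.2 and 5.3 and inequality (11) below, its population loss then exceeds the infimum over $\Omega^\circ$ by at least $1/10$ with probability $1-o(1)$. Bounding the optimization gap of such methods therefore requires more than norm bounds and a small approximation error.

## 5. Proofs

### 5.1. Proof of results in Section 4.1

Say that a set $\mathcal X\subset\mathbb R^n$ has *type* $(a_2,a_\infty)$ if its elements have Euclidean norm at most $a_2$ and have the form
$$\big(\phi_j(\langle\mu_j,\zeta\rangle)\big)_{j\le n},\qquad|\zeta|\le1 .$$
Here the $\mu_j$ are fixed vectors of norm at most $a_\infty$ in some Euclidean space, and the $\phi_j$ are fixed $1$-Lipschitz functions that vanish at $0$.

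**Lemma 5.1.** *Let $\mathcal X$ and $\mathcal X'$ have types $(a_2,a_\infty)$ and $(a_2',a_\infty')$, and let $\epsilon_j$ be independent random signs. With $\Gamma=a_\infty a_2'+a_2a_\infty'$,*
$$\mathbb E\sup_{u\in\mathcal X,\,u'\in\mathcal X'}\Big|\sum_{j}\epsilon_ju_ju_j'\Big|\le C\,\Gamma\ln^{3/2}(e^2+n).$$

*Proof.* By Lemma A.2, $\mathcal X$ has a net of radius $\delta a_\infty$ in $\ell_\infty$ whose cardinality has logarithm at most $C\delta^{-2}\ln(2n)$. The same holds for $\mathcal X'$ at radius $\delta a_\infty'$. For coordinatewise products, with $u,v\in\mathcal X$ and $u',v'\in\mathcal X'$,
$$|uu'-vv'|\le\|u-v\|_{\ell_\infty}a_2'+a_2\|u'-v'\|_{\ell_\infty}.$$
So the set of products lies in the ball of radius $\Gamma$, and its Euclidean entropy at radius $\delta\Gamma$ is at most $C\delta^{-2}\ln(2n)$. Apply Lemma A.1 with cutoff $\Gamma/\sqrt n$. The remainder is at most $2\Gamma$ by Cauchy–Schwarz, and a single base point contributes at most $\Gamma$. ∎

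**Proof of Theorem 4.1.** It suffices to obtain the error $C_\beta\eta r$, and then to replace $\eta$ by $\eta/C_\beta$. Layers and neurons with all weights zero are discarded throughout.

**Step 1. Reducing the depth.** Put each layer with $b_l\ge\eta$ in a group of its own. Cut each maximal run of the other layers into consecutive groups with total budget in $[\eta,2\eta)$, followed by at most one group with smaller total. There are $K\le2\beta/\eta+1$ groups.

Replace each group $G$ by one layer whose branch is $\sum_{l\in G}W^l\psi(A^ly)$. Its matrices are obtained by stacking, so its budget is at most $\beta_G=\sum_{l\in G}b_l$.

Consider a group with more than one layer, and input $y$. Its intermediate states are within $(e^{\beta_G}-1)|y|\le C\eta|y|$ of $y$. The replacement therefore changes its output by at most $C\eta\beta_G|y|$. Replacing groups one at a time and using (5), we change $\Phi_\Theta$ by at most $C_\beta\eta r$ on the ball. From now on the network has at most $K$ layers, and $b_l$ and $y^l$ refer to this network.

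**Step 2. Sampling neurons.** Let neuron $j$ lie in layer $l(j)$, with output weight $w_j$ and input weight $a_j$. Set
$$\kappa=4(1+\beta)\eta^{-2}\ln^3(ed/\eta),\qquad \pi_j=\min\{1,\kappa(|w_j|^2+|a_j|^2)\}.$$
Keep each neuron independently with probability $\pi_j$, and let $\xi_j$ be the indicator that it is kept. Give a kept neuron the weights $\tilde w_j=w_j/\sqrt{\pi_j}$ and $\tilde a_j=a_j/\sqrt{\pi_j}$, and the scale $\varsigma_j=\sqrt{\pi_j}$. It then computes $\pi_j^{-1}w_j\psi(\langle a_j,y\rangle)$.

The matrices $W^l$ and $A^l$ have ranks at most $d$ and $2d$. Hence the number $\tilde n$ of kept neurons satisfies
$$\mathbb E\tilde n\le3\kappa d\beta .\tag{6}$$

Let $J=\{j:\pi_j<1\}$. For $j\in J$ we have $|\tilde w_j|,|\tilde a_j|\le\kappa^{-1/2}$. In each layer, apply Lemma A.3 to $\sum\xi_j\tilde w_j\tilde w_j^\top$ and to $\sum\xi_j\tilde a_j\tilde a_j^\top$, with sums over $J$. The other neurons add at most $b_l$ to each norm. The new layer budgets thus satisfy $\mathbb E\tilde b_l\le6b_l+2\ln(2d)/\kappa$. Since $\kappa\ge2K\ln(2d)$, the new total budget $\tilde\beta$ satisfies
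$$\mathbb E\tilde\beta\le6\beta+1 .\tag{7}$$

**Step 3. The sampling error along the original trajectories.** Define
$$E_l(y)=\sum_{j\in J,\ l(j)\le l}\Big(\frac{\xi_j}{\pi_j}-1\Big)w_j\,\psi\big(\langle a_j,y^{l(j)-1}\rangle\big),\qquad E^*=\max_l\sup_{|y|\le r}|E_l(y)| .$$
The states $y^l$ do not depend on the sampling, so the summands are independent and centered. Symmetrization and Lévy's maximal inequality [26] give
$$\mathbb EE^*\le4\,\mathbb E\sup_{|\theta|\le1,\ |y|\le r}\Big|\sum_{j\in J,\ \xi_j=1}\epsilon_j\,\langle\tilde w_j,\theta\rangle\,\psi_{\varsigma_j}\big(\langle\tilde a_j,y^{l(j)-1}\rangle\big)\Big| .$$
Condition on the $\xi_j$. The vectors formed by the factors $\langle\tilde w_j,\theta\rangle$ have type $(\tilde\beta^{1/2},\kappa^{-1/2})$.

The vectors formed by the activation factors have squared norm at most $\sum_l\tilde b_l|y^{l-1}|^2\le\tilde\beta e^{2\beta}r^2$. To find their type, encode the trajectory as
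$$\zeta=\Big(y,\ \frac{y^1-y^0}{\sqrt{b_1}},\ \frac{y^2-y^1}{\sqrt{b_2}},\ \dots\Big).$$
Since $|y^k-y^{k-1}|\le b_ke^\beta r$, we have $|\zeta|^2\le(1+\beta)e^{2\beta}r^2$. Moreover,
$$\langle\tilde a_j,y^{l(j)-1}\rangle=\Big\langle\big(\tilde a_j,\sqrt{b_1}\,\tilde a_j,\dots,\sqrt{b_{l(j)-1}}\,\tilde a_j,0,\dots,0\big),\ \zeta\Big\rangle,$$
and the first vector in this inner product has squared norm at most $(1+\beta)/\kappa$. So the activation vectors have type $\big(\tilde\beta^{1/2}e^\beta r,\ (1+\beta)e^\beta r\kappa^{-1/2}\big)$.

Now use Lemma 5.1, the Cauchy–Schwarz inequality, and the concavity of $\ln^3(e^2+\cdot)$. With (6) and (7),
$$\mathbb EE^*\le C_\beta\,r\kappa^{-1/2}(\mathbb E\tilde\beta)^{1/2}\ln^{3/2}(e^2+\mathbb E\tilde n)\le C_\beta\eta r .$$
By Markov's inequality, there is an outcome in which each of $\tilde n$, $\tilde\beta$ and $E^*$ is at most four times its expectation. Fix this outcome.

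**Step 4. Stability.** Let $\tilde\Psi_k$ be the branches and $\tilde y^k=(\tilde z^k,\mathbf e)$ the states of the sampled network. Then
$$\tilde z^l-z^l=\sum_{k\le l}\big[\tilde\Psi_k(\tilde y^{k-1})-\tilde\Psi_k(y^{k-1})\big]+E_l(y).$$
Each $\tilde\Psi_k$ is $\tilde b_k$-Lipschitz. The discrete Grönwall inequality gives $|\tilde z^l-z^l|\le e^{\tilde\beta}E^*\le C_\beta\eta r$. This proves (i).

**Step 5. Counting.** Let $m$ be the bound on the number of neurons in (i). Each neuron is described by its layer, by at most $3d$ weights of size at most $\sqrt{24\beta+4}$, and by its scale. For $\varsigma'\le\varsigma$, assumption (A3) gives
$$|\psi_\varsigma(u)-\psi_{\varsigma'}(u)|\le\min\Big\{2|u|\frac{\varsigma-\varsigma'}{\varsigma},\ 2\varsigma u^2\Big\}\le2|u|^{3/2}(\varsigma-\varsigma')^{1/2}.$$
Take two networks as in (i) with the same layout, whose weights and scales differ by at most $\iota\le1$. By (5), their outputs differ on the ball by at most $C_\beta m(\sqrt d\,\iota r+r^{3/2}\iota^{1/2})$. For $\iota=(\eta/(mdr))^2$ this is at most $C_\beta\eta r$. The logarithm of the number of layouts and parameter cells of side $\iota$ is at most $C_\beta\,md\ln(emdr/\eta)$. This proves (ii). ∎

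### 5.2. Proof of results in Section 4.2

We may assume $\alpha(p,\Omega)<\infty$. Then $\int_0^T\mathbb E|s_t^*(X_t)|^2dt<\infty$.

Let $u=(u_1,\dots,u_N)$ be measurable vector fields of at most linear growth, and put $\|u\|_\infty=\max_k\sup_x|u_k(x)|$. We identify $\Theta$ with the fields $u_k=s_\Theta(t_k,\cdot)$. Definitions (3) and (4) make sense for every such $u$.

For $t=T-\tau\in(t_{k-1},t_k]$, set $\bar u_\tau=e^{-(t_k-t)}u_k(X_{t_k})$. This process is adapted to the filtration of $\bar X$. Define
$$Q(u)=\int_0^T|\bar u_\tau-s^*_{T-\tau}(\bar X_\tau)|^2d\tau,\qquad M(u)=\int_0^T\langle\bar u_\tau,d\bar B_\tau\rangle .$$
Let $\bar Q_u(x)$, $\bar M_u(x)$ and $q_u(x)$ be the conditional expectations of $Q(u)$, $M(u)$ and $\min\{1,Q(u)\}$ given $X_0=x$. Write $P$ for integration against $p$, and $P_S$ for the sample average.

**Lemma 5.2.**

*(a) The difference $\ell_{N,S}(u)-P_S(\bar Q_u-\sqrt2\,\bar M_u)$ does not depend on $u$, and $P\bar M_u=0$.*

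*(b) For all real $\theta$,*
$$Pe^{\theta(\bar M_u-\bar M_{u'})}\le e^{\theta^2T\|u-u'\|_\infty^2/2},\qquad |q_u-q_{u'}|\le2\sqrt T\,\|u-u'\|_\infty .$$

*(c) For every function $g\ge0$ there is a function $\Gamma_g$ with*
$$P\Gamma_g\le C\sqrt d\,T\max_k\big(\mathbb E\,g(X_{t_k})^2\big)^{1/2}$$
*such that $|\bar M_u-\bar M_{u'}|+|q_u-q_{u'}|\le\Gamma_g$ whenever $|u_k-u_k'|\le g$ for all $k$.*

*Proof.* Put $D_k=X_{t_k}-e^{-h}X_{t_{k-1}}$. Integrating (2) against $\bar u$ gives the pathwise identity
$$\sqrt2\,M(u)=-\sum_k\langle u_k(X_{t_k}),D_k\rangle-2\int_0^T\langle\bar u_\tau,s^*_{T-\tau}(\bar X_\tau)\rangle d\tau .\tag{8}$$
It defines $\bar M_u$ for all $u$ simultaneously. It also shows that
$$Q(u)-\sqrt2\,M(u)=\sum_k\Big(\lambda|u_k(X_{t_k})|^2+\langle u_k(X_{t_k}),D_k\rangle\Big)+\int_0^T|s_t^*(X_t)|^2dt .$$
Gaussian regression gives
$$\mathbb E[D_k\mid X_0,X_{t_k}]=2\lambda Z_{t_k}/\sigma_{t_k}.\tag{9}$$
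Expanding the square in (3) now proves the first claim of (a). The second holds because $M(u)$ is the terminal value of a square-integrable martingale.

The martingale defining $M(u-u')$ has quadratic variation at most $T\|u-u'\|_\infty^2$. The exponential martingale bound and the conditional Jensen inequality give the first claim of (b). The second follows from
$$\big|\min\{1,Q(u)\}-\min\{1,Q(u')\}\big|\le2\Big(\lambda\sum_k|(u_k-u_k')(X_{t_k})|^2\Big)^{1/2}.\tag{10}$$

For (c), use (10) for $q$. For $\bar M$, insert (9) into the conditional expectation of (8) and bound $|u_k-u_k'|$ by $g$. Then apply Cauchy–Schwarz, (1), and $\sum_k\lambda/\sigma_{t_k}\le\int_0^Tdt/\sigma_t\le CT$. ∎

The dimension does not appear in (b). This is the reason for working with the martingale $M$ and with the truncated quantity $\min\{1,Q\}$. The next lemma shows that the truncated quantity is enough.

**Lemma 5.3.** $\mathrm{TV}(\check p_u,p)\le Re^{-T}+3\sqrt{Pq_u}$.

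*Proof.* By convexity of relative entropy and (A1),
$$\mathrm{KL}(p_T\|\gamma)\le\tfrac12R^2e^{-2T}+\tfrac d2e^{-4T}.$$
By Pinsker's inequality, starting (4) from $p_T$ instead of $\gamma$ costs at most $Re^{-T}$.

Let $\Delta_\tau=\bar u_\tau-s^*_{T-\tau}(\bar X_\tau)$. Let $\tau^*$ be the first time at which $\int_0^\tau|\Delta|^2$ reaches $1$, or $T$ if there is none. Let $\mathbb P$ be the law of $\bar X$. Define $\tilde{\mathbb P}$ by taking as density the stochastic exponential of $\sqrt2\int_0^{\tau^*}\langle\Delta,d\bar B\rangle$. Novikov's condition holds, and
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\mathbb E\min\{1,Q(u)\}=Pq_u .$$
Under $\tilde{\mathbb P}$ the law of $\bar X_0$ is still $p_T$. By Girsanov's theorem, up to time $\tau^*$,
$$d\bar X=(\bar X+2\bar u)\,d\tau+\sqrt2\,d\tilde B$$
for a $\tilde{\mathbb P}$-Brownian motion $\tilde B$. Integrating this equation over one grid interval gives exactly (4).

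Hence $\bar X_T$ agrees, on $\{Q(u)<1\}$, with the output of the sampler started at $\bar X_0$ and driven by $\tilde B$. The distance of that output's law from $p$ is at most
$$\mathrm{TV}(\mathbb P,\tilde{\mathbb P})+\tilde{\mathbb P}(Q(u)\ge1)\le2\,\mathrm{TV}(\mathbb P,\tilde{\mathbb P})+\mathbb P(Q(u)\ge1)\le\sqrt{2Pq_u}+Pq_u .$$
Since $Pq_u\le1$, the claim follows. ∎

**Proof of Theorem 4.2.**

**Step 1. Uniform deviations.** Put $\Lambda=\ln(eSRT)$. Let $Y_u$ be either of the centered processes $P_S\bar M_u$ and $(P-P_S)q_u$. We show that
$$\mathbb E\sup_{\Theta,\Theta'\in\Omega_\beta}|Y_\Theta-Y_{\Theta'}|\le\mathcal E:=C_\beta\,dR\sqrt{T/S}\,\Lambda^{7/2}.$$

Assumption (A1) gives $\mathbb E\exp(|X_t|^2/(16R^2))\le2$ for all $t$. Take $\rho=CR\sqrt\Lambda$ with $C$ large, and replace every $s_\Theta$ by $s_\Theta\mathbf 1_{\{|x|\le\rho\}}$. By (5), the change is bounded by $g(x)=e^\beta(|x|+R)\mathbf 1_{\{|x|>\rho\}}$. By Lemma 5.2(c), it affects the expected supremum by at most $C_\beta/S$.

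By Lemma 5.2(b) and Hoeffding's lemma, $Y$ has sub-Gaussian increments for the metric $2\sqrt{T/S}\,\|u-u'\|_\infty$. The truncated class has diameter at most $C_\beta\rho$ in $\|\cdot\|_\infty$. Put $\delta_0=(SRT)^{-1}$. Theorem 4.1(ii) with $r=2\rho$ bounds the square root of its entropy at radius $\delta$ by $C_\beta\,d\rho\Lambda^2/\delta$, for $\delta_0/4\le\delta\le C_\beta\rho$.

Apply Lemma A.1 with cutoff $\delta_0$. The integral term is at most $C_\beta\sqrt{T/S}\,d\rho\Lambda^3$. The remainder is at most $C/S$, by Lemma 5.2(c) with $g=\delta_0$. This proves the claim.

**Step 2. Discretization.** Fix $\Theta_0\in\Omega$. For $t\in(t_{k-1},t_k]$ we have $\mathbb E|X_t-X_{t_k}|^2\le CR^2h$. With (5) and (A2), this gives
$$\mathbb E\big|e^{-(t_k-t)}s_{\Theta_0}(t_k,X_{t_k})-s_{\Theta_0}(t,X_t)\big|^2\le C_\beta R^2h .$$
Consequently,
$$\mathbb EQ(\Theta_0)\le2\int_0^T\mathbb E|s_{\Theta_0}(t,X_t)-s_t^*(X_t)|^2dt+C_\beta R^2Th .\tag{11}$$

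**Step 3. Combining the estimates.** We have $\ell_{N,S}(\hat\Theta)\le\ell_{N,S}(\Theta_0)+\mathrm{gap}(\hat\Theta)$ and $q_u\le\bar Q_u$. Lemma 5.2(a) therefore gives
$$Pq_{\hat\Theta}\le P_S\bar Q_{\Theta_0}+\mathrm{gap}(\hat\Theta)+\sqrt2\,P_S(\bar M_{\hat\Theta}-\bar M_{\Theta_0})+(P-P_S)q_{\hat\Theta}.$$
Take expectations and use Step 1, the identity $\mathbb E(P-P_S)q_{\Theta_0}=0$, and (11). Taking the infimum over $\Theta_0$ yields
$$\mathbb E\,Pq_{\hat\Theta}\le2\alpha(p,\Omega)+C_\beta R^2Th+\mathbb E\,\mathrm{gap}(\hat\Theta)+3\mathcal E .$$
Lemma 5.3 and Jensen's inequality finish the proof. ∎

### 5.3. Proof of results in Sections 4.3 and 4.4

The following lemma turns sums of ridge functions into networks of budget one.

**Lemma 5.4.** *Let $\omega\ge1$, and let $v_1,\dots,v_m$ be unit vectors with $\sum_jv_jv_j^\top\preceq\nu I$. Let $g:\mathbb R\times[0,1]\to\mathbb R$ be smooth with $|g|\le G$. Suppose its partial derivatives of order at most $4$ are bounded by $G$ on $[-\omega,\omega]\times[0,1]$.*

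*If $G\omega^4\nu\le c_1$, for a suitable absolute constant $c_1$, there is $\Theta\in\Omega^\circ$ such that*
$$\mathbb E\Big|s_\Theta(t,X)+X-\sum_jg(\langle v_j,X\rangle,e^{-t})v_j\Big|^2\le Cm^2e^{-\omega^2/4}$$
*for every $t$ and every $X$ whose projections $\langle v_j,X\rangle$ have densities at most $3/2$ times the standard normal density.*

*Proof.* Rescale the first variable by $\omega$ and apply Lemma A.4. We obtain
$$\tilde g(u,\vartheta)=\sum_ic_i\,\psi(\mu_{i1}u+\mu_{i2}+\mu_{i3}\vartheta),\qquad|\mu_i|\le1,\qquad\sum_i|c_i|\le CG\omega^4\le\frac1{2\nu},$$
with $|g-\tilde g|\le e^{-\omega^2}$ for $|u|\le\omega$. For $|u|>\omega$ we have $|g-\tilde g|\le C|u|$.

Give neuron $(j,i)$ the output weight and input weight
$$-\operatorname{sgn}(c_i)|c_i|^{1/2}v_j\qquad\text{and}\qquad|c_i|^{1/2}\big(\mu_{i1}v_j,\ \mu_{i2}/\sqrt d,\ \mu_{i3}/\sqrt d\big).$$
Then $s_\Theta(t,x)=-x+\sum_j\tilde g(\langle v_j,x\rangle,e^{-t})v_j$. Taking traces shows that $m/d\le\nu$. Hence
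$$\|W\|^2\le\nu\sum_i|c_i|\le1,\qquad\|A\|^2\le(\nu+m/d)\sum_i|c_i|\le1 .$$
The error bound follows from the triangle inequality and the Gaussian tail bound. ∎

Let $(P_t)$ be the Ornstein–Uhlenbeck semigroup. If $p=f\gamma$, then $p_t=(P_tf)\gamma$. Put $\chi(\vartheta)=e^{-\omega^2(1-\vartheta^2)/2}$. For unit vectors $v$ and $v'$,
$$P_t\sin(\omega\langle v,\cdot\rangle)=\chi(e^{-t})\sin(\omega e^{-t}\langle v,\cdot\rangle),\tag{12}$$
$$\int\sin(\omega\langle v,x\rangle)\sin(\omega\langle v',x\rangle)\,d\gamma=\tfrac12\Big(e^{-\omega^2(1-\langle v,v'\rangle)}-e^{-\omega^2(1+\langle v,v'\rangle)}\Big).\tag{13}$$

**Proof of Theorem 4.3.**

**Step 1. The family.** For a small absolute constant $c_0$, set
$$m=\lceil\sqrt{Sd}\,\rceil,\qquad\omega^2=40\ln S,\qquad a=\frac{c_0d}{m\,\omega^{13}},\qquad\varepsilon=a\sqrt m .$$
Then $d^2\le m\le S$ and $\varepsilon\le c_0(d^3/S)^{1/4}\le c_0$. For a tuple $\mathbf v=(v_1,\dots,v_m)$ of unit vectors, let
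$$F_{\mathbf v}(x)=a\sum_j\sin(\omega\langle v_j,x\rangle),\qquad f_{\mathbf v}=1+\operatorname{clip}(F_{\mathbf v}),\qquad p_{\mathbf v}=f_{\mathbf v}\gamma,$$
where $\operatorname{clip}$ is the projection onto $[-\frac12,\frac12]$. The perturbation is odd. So $p_{\mathbf v}$ is a probability law, $|X_0|$ has the same law as under $\gamma$, and (A1) holds.

Call $\mathbf v$ *good* if $|\langle v_i,v_j\rangle|\le\frac12$ for all $i\ne j$, and
$$\sum_jv_jv_j^\top\preceq\frac{24m}{d}I,\qquad\|F_{\mathbf v}\|_4^4\le24\varepsilon^4,\qquad\int_0^\infty\|\nabla P_tF_{\mathbf v}\|_4^2\,dt\le8\varepsilon^2 .\tag{14}$$
We check that independent uniform directions are good with probability at least $\frac12$.

- By Lemma A.5, the inner product condition fails with probability at most $m^2e^{-d/8}\le\frac18$.
- By Lemma A.3, $\mathbb E\|\sum_jv_jv_j^\top\|\le3m/d$.
- A sum of $m$ independent symmetric vectors of norm at most $b$ has fourth moment at most $3m^2b^4$. Applying this for each $x$ gives $\mathbb E\|F_{\mathbf v}\|_4^4\le3\varepsilon^4$.
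- The same bound and (12) show that the integral in (14) has expectation at most $\sqrt3\,\varepsilon^2\int_0^\infty\omega^2e^{-2t}\chi(e^{-t})^2dt\le\varepsilon^2$.

By Markov's inequality, each condition in (14) fails with probability at most $\frac18$.

**Step 2. Good laws belong to $\mathcal P_S(\Omega^\circ)$.** Fix a good $\mathbf v$ and drop the subscript. Let $H=\operatorname{clip}(F)-F$. Since $|H|\le2F^2$,
$$\|H\|_2\le10\varepsilon^2 .\tag{15}$$
The true score is $s_t^*(x)=-x+\nabla\ln P_tf(x)$, and
$$\nabla\ln P_tf-\nabla P_tF=\frac{\nabla P_tH-(P_tf-1)\nabla P_tF}{P_tf}.$$
We have $P_tf\ge\frac12$, $\|P_tf-1\|_4\le\|F\|_4$, and $\int_0^\infty\|\nabla P_tH\|_2^2dt\le\frac12\|H\|_2^2$. With (14) and (15), this gives
$$\int_0^\infty\mathbb E\big|s_t^*(X_t)+X_t-\nabla P_tF(X_t)\big|^2dt\le C\varepsilon^4 .$$

By (12), $\nabla P_tF(x)=\sum_jg(\langle v_j,x\rangle,e^{-t})v_j$, where
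$$g(u,\vartheta)=a\omega\vartheta\chi(\vartheta)\cos(\omega\vartheta u).$$
For $|u|\le\omega$, each differentiation costs a factor at most $C\omega^2$. We may therefore take $G=Ca\omega^9$ and $\nu=24m/d$ in Lemma 5.4, and then $G\omega^4\nu\le Cc_0\le c_1$. Since $p_t\le\frac32\gamma$, we obtain, for small $c_0$ and large $d$,
$$\alpha(p_{\mathbf v},\Omega^\circ)\le C\varepsilon^4+CTm^2S^{-10}\le d^3/S .$$

**Step 3. Packing.** Let $n(\mathbf v,\mathbf v')$ count the indices $j$ for which $|\langle v_i,v_j'\rangle|>0.9$ for some $i$. For fixed $\mathbf v$ and uniform $\mathbf v'$, Lemma A.5 gives
$$\Pr\big(n(\mathbf v,\mathbf v')>m/2\big)\le2^m(2me^{-0.4d})^{m/2}\le e^{-md/10}.$$
We can therefore choose, one after another, $M\ge\frac12e^{md/10}$ good tuples such that $n(\mathbf v,\mathbf v')\le m/2$ whenever $\mathbf v$ precedes $\mathbf v'$.

Take such a pair. Since $\mathbf v$ is good, each $v_j'$ satisfies $|\langle v_i,v_j'\rangle|>0.9$ for at most one $i$. Also $me^{-\omega^2/10}\le S^{-3}$. Identity (13) then gives
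$$\|F_{\mathbf v}\|_2^2,\ \|F_{\mathbf v'}\|_2^2\ge0.45\,\varepsilon^2,\qquad\int F_{\mathbf v}F_{\mathbf v'}\,d\gamma\le0.3\,\varepsilon^2 .$$
So $D=F_{\mathbf v}-F_{\mathbf v'}$ satisfies $\|D\|_2^2\ge0.3\,\varepsilon^2$. By Hölder's inequality and (14),
$$\|D\|_1\ge\|D\|_2^3/\|D\|_4^2\ge c\varepsilon .$$
By (15), clipping changes this by at most $20\varepsilon^2$. For small $c_0$ we get $\mathrm{TV}(p_{\mathbf v},p_{\mathbf v'})\ge c\varepsilon$.

**Step 4. Fano's inequality.** For good $\mathbf v$,
$$\mathrm{KL}(p_{\mathbf v}^{\otimes S}\|\gamma^{\otimes S})\le S\|F_{\mathbf v}\|_2^2\le5S\varepsilon^2\le5c_0^2\,md .$$
For small $c_0$ this is at most $\frac14\ln M$. By Lemma A.6, the worst-case expected error is at least $c\varepsilon$. Finally, $\varepsilon\ge c(d^3/S)^{1/4}\ln^{-13/2}S$. ∎

**Proof of Theorem 4.5.** Now take $a=d^{-1/4}$ and $\omega=d^{1/60}$. Let $\mathbf v$ be a uniformly random orthogonal matrix with columns $v_j$, and set
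$$f_{\mathbf v}(x)=\prod_{j=1}^d\big(1+a\sin(\omega\langle v_j,x\rangle)\big),\qquad p_{\mathbf v}=f_{\mathbf v}\gamma .$$
This is a product law in the basis $(v_j)$, and it satisfies (A1) as before. By (12), its score is exactly $-x+\sum_jg(\langle v_j,x\rangle,e^{-t})v_j$, with
$$g(u,\vartheta)=\frac{a\omega\vartheta\chi(\vartheta)\cos(\omega\vartheta u)}{1+a\chi(\vartheta)\sin(\omega\vartheta u)} .$$
Lemma 5.4 applies with $\nu=1$ and $G=Ca\omega^9$, because $a\omega^{13}\to0$. Hence $\alpha(p_{\mathbf v},\Omega^\circ)\le CTd^2e^{-\omega^2/4}\le T/\mathsf q$.

Next expand
$$f_{\mathbf v}(x)-1=\sum_{n\in\{0,\pm1\}^d\setminus\{0\}}c_ne^{i\omega\langle\mathbf vn,x\rangle},\qquad|c_n|=(a/2)^{|n|^2}.$$
Let $\mathbf v'$ be an independent copy of $\mathbf v$. For fixed $n$ and $n'$, Lemma A.5 shows that $|\mathbf vn-\mathbf v'n'|^2\ge(|n|^2+|n'|^2)/2$ except with probability $e^{-d/8}$. Therefore, for large $d$,
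$$\mathbb E\Big|\int(f_{\mathbf v}-1)(f_{\mathbf v'}-1)\,d\gamma\Big|\le\big((1+ae^{-\omega^2/4})^d-1\big)^2+(1+a)^{2d}e^{-d/8}\le e^{-\omega^2/3}.$$
Fix a query $\phi$, and let $\epsilon_{\mathbf v}$ be the sign of $\int\phi\,(f_{\mathbf v}-1)\,d\gamma$. By Cauchy–Schwarz and the last display,
$$\mathbb E\Big|\int\phi\,(f_{\mathbf v}-1)\,d\gamma\Big|\le\big\|\mathbb E[\epsilon_{\mathbf v}(f_{\mathbf v}-1)]\big\|_2\le e^{-\omega^2/6}.$$

Answer each query with $\int\phi\,d\gamma$ whenever this answer is valid, and exactly otherwise. Fix the internal randomness of the algorithm, and consider the run in which all answers are the Gaussian ones. By Markov's inequality and a union bound, the actual run differs from it with probability at most $\mathsf q^2e^{-\omega^2/6}=o(1)$. Its output $\hat p_0$ does not depend on $\mathbf v$.

Let $E_{\mathbf v}=\{x:\sum_j\sin(\omega\langle v_j,x\rangle)>ad/4\}$. Under $p_{\mathbf v}$ the summands are independent with mean $a(1-e^{-2\omega^2})/2$. Hoeffding's inequality gives $p_{\mathbf v}(E_{\mathbf v})=1-o(1)$.

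The law of $\mathbf v$ is invariant under sign changes of its columns. So, for fixed $x$, Hoeffding's inequality also gives $\Pr(x\in E_{\mathbf v})\le e^{-a^2d/32}$. Thus $\mathbb E\,\hat p_0(E_{\mathbf v})=o(1)$. The total variation error, averaged over $\mathbf v$, is $1-o(1)$, and some $\mathbf v$ does at least as badly. ∎

## 6. Conclusion

For residual score networks with a bounded spectral budget, width and depth have no statistical cost of their own. The minimax error is $(d^3/S)^{1/4}$ up to logarithms, and ordinary denoising score matching attains it. The exponent $1/4$ is thus intrinsic to networks of unrestricted size. For statistical-query methods, the obstacle that remains is optimization.

The results have limits. The constant in the upper bound is exponential in the budget, and we have not determined the correct dependence. The lower bound covers $S\le e^{cd}$ and allows a small approximation error, so the rate for exactly representable scores is left open. We have not optimized the logarithms or the number of sampling steps.

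## Appendix. Standard lemmas

**Lemma A.1 (Dudley's inequality [27, Theorem 5.22]).** Let $(Y_u)$ be a centered process on a space with metric $\mathsf d$ and diameter $D$. Suppose $\mathbb Ee^{\theta(Y_u-Y_{u'})}\le e^{\theta^2v^2\mathsf d(u,u')^2/2}$ for all $\theta$. Then, for $0<\delta_0\le D$,
$$\mathbb E\sup_{u,u'}|Y_u-Y_{u'}|\le Cv\int_{\delta_0/4}^D\sqrt{\ln\mathcal N(\delta)}\,d\delta+2\,\mathbb E\sup_{\mathsf d(u,u')\le\delta_0}|Y_u-Y_{u'}| .$$

**Lemma A.2 (Dual Sudakov inequality [26, Section 3.3]).** Let $\mu_1,\dots,\mu_n$ have norm at most $1$. The Euclidean unit ball satisfies $\ln\mathcal N(\delta)\le C\delta^{-2}\ln(2n)$ in the seminorm $\max_j|\langle\mu_j,\cdot\rangle|$.

**Lemma A.3 (Matrix Chernoff bound [28, Theorem 5.1.1]).** If $0\preceq Y_j\preceq bI_D$ are independent random matrices, then $\mathbb E\|\sum_jY_j\|\le(e-1)\|\sum_j\mathbb EY_j\|+b\ln D$.

**Lemma A.4 (ReLU approximation [29]).** Let $g$ be a $C^4$ function on $[-1,1]\times[0,1]$ whose derivatives of orders $0$ to $4$ are bounded by $G$. Then $g$ is a uniform limit of finite sums $\sum_ic_i\,\mathrm{ReLU}(\mu_{i1}u+\mu_{i2}+\mu_{i3}\vartheta)$ with $|\mu_i|\le1$ and $\sum_i|c_i|\le CG$.

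The cited result requires an extension of $g$ with $\int(1+|\xi|^2)|\hat g(\xi)|\,d\xi\le CG$. In two dimensions this follows from an $H^4$ extension and Cauchy–Schwarz.

**Lemma A.5 (Spherical caps [30, Lemma 2.2]).** If $v$ is uniform on the unit sphere of $\mathbb R^d$, $|w|=1$ and $u\ge0$, then $\Pr(\langle v,w\rangle>u)\le e^{-du^2/2}$.

**Lemma A.6 (Fano's inequality [27, Section 15.3]).** Suppose $M\ge2$ laws $p_i$ are pairwise at total variation distance at least $2\delta$, and $\mathrm{KL}(p_i^{\otimes S}\|\gamma^{\otimes S})\le K$ for all $i$. Then every estimator satisfies
$$\max_i\mathbb E\,\mathrm{TV}(\hat p,p_i)\ge\delta\Big(1-\frac{K+\ln2}{\ln M}\Big).$$

## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

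[3] J. Huang, Y. Jiang, C. Wu. From score learning to discretized sampling: An end-to-end generalization analysis of diffusion models. arXiv:2607.23226, 2026.

[4] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.

[5] S. Gupta, A. Parulekar, E. Price, Z. Xun. Improved sample complexity bounds for diffusion model training. NeurIPS, 2024.

[6] Q. Zhu. Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851, 2026.

[7] F. Cole, Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian distributions. ICLR, 2024.

[8] F. Liu, Y. Yang, W. Zhu. Diffusion score estimation with shallow neural networks: Regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.

[9] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

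[10] S. Kumar, D. Nagaraj, P. Sarkar. Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354, 2025.

[11] Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields 71, 1986.

[12] P. L. Bartlett, D. J. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[13] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[14] A. R. Barron, J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[15] W. E, C. Ma, L. Wu. The Barron space and the flow-induced function spaces for neural network models. Constr. Approx. 55, 2022.

[16] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 1993.

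[17] L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.

[18] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 40, 2011.

[19] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 2008.

[20] J. M. Klusowski, A. R. Barron. Minimax lower bounds for ridge combinations including neural nets. ISIT, 2017.

[21] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64, 2017.

[22] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[23] M. J. Song. Cryptographic hardness of score estimation. NeurIPS, 2024.

[24] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

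[25] U. G. Haussmann, E. Pardoux. Time reversal of diffusions. Ann. Probab. 14, 1986.

[26] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[27] M. J. Wainwright. *High-Dimensional Statistics.* Cambridge University Press, 2019.

[28] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.

[29] J. M. Klusowski, A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. IEEE Trans. Inform. Theory 64, 2018.

[30] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
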